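# RELAXED PROJECTIONS WITH STORED HALF-SPACES: SHARP THRESHOLDS FOR FINITE TERMINATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several recent relaxed CQ-algorithms project onto the intersection of the two latest subgradient half-spaces. We study this step by itself, without gradient or anchor terms, for a convex inequality with a Slater point. We ask how sharp a corner it can resolve in finitely many iterations, where sharpness is measured by the margin $\nu$ of the normal cone. For linear inequalities, two half-spaces give finite termination when $\nu\ge1/\sqrt3$, and this constant is optimal. When the most distant violated inequality is selected, a sliding window of $m$ half-spaces has threshold $(\pi/2+o(1))/\ln m$, whereas emptying the memory every $m$ steps gives exactly $1/\sqrt{m+1}$. Thus, in the worst case over all dimensions, the window needs $\exp((\pi/2+o(1))/\nu)$ half-spaces, while about $\nu^{-2}$ suffice with restarts. For general convex functions in finite dimensions we obtain multistep superlinear convergence. For general $m$, the conditions for this also involve the ratio of the largest to the smallest subgradient norm at the limit.

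**Keywords.** Finite termination; Relaxation method; Relaxed CQ-algorithm; Split equality problem; Superlinear convergence.

**2020 Mathematics Subject Classification.** 65K05, 90C25, 42C05.

## 1. Introduction

Let $H_1,H_2,H_3$ be real Hilbert spaces, and let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded linear operators. Given closed convex sets $C\subset H_1$ and $Q\subset H_2$, the Split Equality Problem (SEP) of Moudafi [1] is to

$$\text{find } x\in C \text{ and } y\in Q \text{ with } Ax=By. \tag{1.1}$$

The case $B=I$ is the split feasibility problem of Censor and Elfving [2]. In the product space, one seeks a point of $S=C\times Q$ in the kernel of $G=[A,-B]$.

Suppose that $S=\{w:s(w)\le0\}$ for a convex function $s$. Following Yang [3], relaxed CQ-algorithms replace $S$ at the iterate $w_n$ by

$$S_n=\{w:\ s(w_n)+\langle\eta_n,w-w_n\rangle\le0\},\qquad \eta_n\in\partial s(w_n).$$

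Yu and Wang [4] proposed keeping the previous half-space as well, and Ling, Tong and Shi [5] gave strongly convergent variants. Cao, Peng, Shi and Chen [6] carried the idea over to (1.1). Their first scheme is

$$w_{n+1}=P_{S_n\cap S_{n-1}}\big[(1-\alpha_n)(w_n-\gamma_nG^*Gw_n)\big]. \tag{1.2}$$

The experiments in [6] favor two half-spaces, but the analysis there uses only the inclusions $S\subset S_n\cap S_{n-1}\subset S_n$. It therefore cannot distinguish two half-spaces from one.

The visible effect of the second half-space is to stop the iterates from bouncing between two faces of a corner. This suggests our question. *Which corners do two half-spaces resolve in finitely many steps, and how much is gained by keeping $m$ of them?* To answer it, we isolate the projection step:

$$w_{n+1}=P_{S_n^m}w_n,\qquad S_n^m=S_n\cap S_{n-1}\cap\dots\cap S_{n-m+1}. \tag{1.3}$$

For $m=1$ and linear inequalities, (1.3) is the relaxation method of Agmon [7] and Motzkin and Schoenberg [8]. Goffin [9] proved that it terminates on obtuse polyhedra. These include the polyhedra of margin at least $1/\sqrt2$, where the margin at a point is the sine of the half-aperture of the widest circular cone in the tangent cone.

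Termination can also be forced by lengthening the steps; see [8, 9, 10, 11]. Our concern is the effect of memory alone. Projections onto several half-spaces were studied by Kiwiel [12] and García-Palomares [13]. The closest result is due to Pang [14], whose method collects a supporting half-space from every set at each iteration. Under a regularity condition in $\mathbb R^d$, he proved that a sufficiently long window gives multistep superlinear convergence, and finite convergence for locally conic sets. We know of no earlier determination of the memory required at a given margin.

For linear inequalities with unit normals and a Slater point, we find the supremum of the margins at the limits of nonterminating runs:

| Half-spaces used | Threshold | Source |
|---|---|---|
| the latest one | $1/\sqrt2$ | classical [9] |
| the latest two | $1/\sqrt3$ | Theorem 3.1 |
| the latest $m$ | $(\pi/2+o(1))/\ln m$ | Theorem 4.2 |
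| all since the last restart, with a restart every $m$ steps | $1/\sqrt{m+1}$ | Theorem 5.1 |

The dimension and the number of inequalities are unrestricted. The first two rows suggest the law $1/\sqrt{m+1}$ for (1.3), but this is false: the window requires exponentially more memory than that law predicts. The law is restored by periodically discarding every stored half-space.

Section 2 reduces the problem to the normal cone. Sections 3, 4 and 5 treat two half-spaces, sliding windows and restarts, respectively. Section 6 returns to the SEP, and Section 7 concludes.

## 2. Preliminaries

We use the following notation:

- $H$ is a real Hilbert space, $s:H\to\mathbb R$ is convex, and $S=\{s\le0\}$;
- $P_E$ is the metric projection onto a closed convex set $E$;
- $\operatorname{cone}E$ is the set of nonnegative linear combinations of elements of $E$;
- $\ell_j(w)=s(w_j)+\langle\eta_j,w-w_j\rangle$, so that $S\subset S_j=\{\ell_j\le0\}$.

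We call $s$ *polyhedral* if $s(w)=\max_i(\langle a_i,w\rangle-\beta_i)$ with finitely many $i$. We call it *normalized* if, in addition, $\|a_i\|=1$ for all $i$.

**Assumption 1.** Throughout the paper:

(A1) $s(\hat w)<0$ for some $\hat w\in H$.

(A2) Either $s$ is polyhedral or $\dim H<\infty$.

In the polyhedral case, only the component of $w_n$ in the span of the $a_i$ changes or affects the iteration. We may therefore assume $\dim H<\infty$ in the proofs.

If $s(w)=0$, then $0\notin\partial s(w)$, and the closed cone $\mathcal N(w)=\{t\xi:t\ge0,\ \xi\in\partial s(w)\}$ is the normal cone to $S$ at $w$. Define

$$\nu(w)=\max_{\|e\|=1}\ \min_{\xi\in\partial s(w)}\frac{\langle\xi,e\rangle}{\|\xi\|},\qquad 
\kappa(w)=\frac{\max_{\xi\in\partial s(w)}\|\xi\|}{\min_{\xi\in\partial s(w)}\|\xi\|},\qquad \nu(S)=\inf_{s(w)=0}\nu(w).$$

The *margin* $\nu(w)$ depends only on $S$ and $w$. If $\xi^\circ$ is the element of least norm in $\partial s(w)$, then

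$$\langle\xi,\xi^\circ\rangle\ge\|\xi^\circ\|^2\quad\text{for all }\xi\in\partial s(w). \tag{2.1}$$

Hence $\nu(w)\ge1/\kappa(w)$. For normalized $s$, the vector $\xi^\circ$ is a convex combination of unit subgradients, so $\nu(w)=\|\xi^\circ\|=1/\kappa(w)$.

All three algorithms have the form $w_{n+1}=P_{\bigcap_{j\in I_n}S_j}w_n$, where either

$$I_n=\{n-m+1,\dots,n\}\qquad\text{or}\qquad I_n=\{m\lfloor n/m\rfloor,\dots,n\}.$$

They stop when $s(w_n)\le0$, and any choice of subgradients is allowed. The projection is characterized by

$$w_n-w_{n+1}=\sum_{j\in I_n}\lambda_{nj}\eta_j,\qquad \lambda_{nj}\ge0,\quad \ell_j(w_{n+1})\le0,\quad \lambda_{nj}\ell_j(w_{n+1})=0. \tag{2.2}$$

The first lemma is standard.

**Lemma 2.1.** *An infinite run converges to a point $\bar w$ with $s(\bar w)=0$, and $\|w_n-\bar w\|$ is nonincreasing for $n\ge0$.*

*Proof.* For $w\in S$ we have $\|w_{n+1}-w\|^2\le\|w_n-w\|^2-\|w_n-w_{n+1}\|^2$. Thus $\{w_n\}$ and $\{\eta_n\}$ are bounded, and $0<s(w_n)\le\|\eta_n\|\|w_n-w_{n+1}\|\to0$. Any cluster point $\bar w$ satisfies $s(\bar w)=0$. Taking $w=\bar w$ completes the proof. □

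We say that an infinite run converges *superlinearly* if, for some integer $T\ge1$,

$$\|w_{n+T}-\bar w\|/\|w_n-\bar w\|\to0.$$

A run is called *slow* if it is infinite and either $s$ is polyhedral or the convergence is not superlinear. Excluding slow runs therefore proves finite termination for polyhedral $s$, and finite or superlinear convergence in general.

**Lemma 2.2.** *Let a slow run have limit $\bar w$, and put $\mathcal N=\mathcal N(\bar w)$ and $\kappa=\kappa(\bar w)$. For every $T\ge1$ there are $z_n\in\mathcal N\setminus\{0\}$ and $\xi_n\in\partial s(\bar w)$, $-m\le n\le T$, with the following properties. Write $d_n=z_n-z_{n+1}$ and $v_n=\max_{\xi\in\partial s(\bar w)}\langle\xi,z_n\rangle$. Then, for $-1\le n<T$:*

*(a) $d_n\in\operatorname{cone}\{\xi_j:j\in I_n\}$ and $\langle d_n,z_{n+1}\rangle=0$;*

*(b) $\langle\xi_j,z_{n+1}\rangle\le0$ for $j\in I_n$;*

*(c) $\|d_n\|\ge v_n/\|\xi_n\|\ge\|z_n\|/\kappa$, and hence $\|z_{n+1}\|^2\le(1-\kappa^{-2})\|z_n\|^2$.*

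*Proof.* Translate so that $\bar w=0$. It suffices to obtain (a), (b) and $\langle\xi_n,z_n\rangle=v_n$. Indeed, these give $\langle\xi_n,d_n\rangle\ge v_n$. Also, $z_n$ is a positive multiple of some $\xi\in\partial s(0)$, so $v_n\ge\|\xi\|\|z_n\|$. This proves (c).

Suppose that $s$ is polyhedral. For large $n$, every affine piece that is maximal at $w_n$ vanishes at $0$. Hence $\eta_n\in\partial s(0)$ and $\ell_n=\langle\eta_n,\cdot\rangle$. Summing (2.2) from $n$ onward gives $w_n\in\mathcal N$. We take $z_n=w_{k+n}$ and $\xi_n=\eta_{k+n}$ for a large multiple $k$ of $m$.

Now suppose that the convergence is not superlinear. We have $\operatorname{dist}(\eta_j,\partial s(0))\to0$. By (2.1), there are a unit vector $e$ and $\gamma>0$ with $\langle\eta_j,e\rangle\ge\gamma$ for large $j$. Summing (2.2) gives, for large $n$,

$$\gamma\sum_{i\ge n}\sum_{j\in I_i}\lambda_{ij}\le\|w_n\|,\qquad\text{and therefore}\qquad\operatorname{dist}(w_n,\mathcal N)=o(\|w_n\|). \tag{2.3}$$

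The norms are nonincreasing and $\limsup_n\|w_{n+T+2m}\|/\|w_n\|>0$. So there are $\delta>0$ and infinitely many multiples $k$ of $m$ with $\|w_{k+T}\|\ge\delta t_k$, where $t_k=\|w_{k-m}\|$. Along a subsequence,

$$w_{k+n}/t_k\to z_n\in\mathcal N\setminus\{0\},\qquad\eta_{k+n}\to\xi_n\in\partial s(0)\qquad(-m\le n\le T).$$

For every $\xi\in\partial s(0)$, convexity gives

$$\langle\xi,w_{k+n}\rangle\le s(w_{k+n})\le\langle\eta_{k+n},w_{k+n}\rangle.$$

It follows that $s(w_{k+n})/t_k\to\langle\xi_n,z_n\rangle=v_n$. Thus the affine functions $z\mapsto\ell_{k+n}(t_kz)/t_k$ converge to $\langle\xi_n,\cdot\rangle$. By (2.3), the multipliers divided by $t_k$ are bounded. Passing to the limit in (2.2) along a further subsequence gives (a) and (b). □

The next example limits every method that projects onto at most $m$ of the given inequalities at a time.

**Lemma 2.3.** *Let $0<\nu<1/\sqrt{m+1}$. There are a normalized function $s=\max_{0\le i\le m}\langle a_i,\cdot\rangle$ on $\mathbb R^{m+1}$ with $\nu(S)=\nu$ and a point $w_0$ with the following property. No finite sequence of projections, each onto the intersection of at most $m$ of the half-spaces $\{\langle a_i,\cdot\rangle\le0\}$, takes $w_0$ into $S$.*

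*Proof.* Put $\gamma=(1-(m+1)\nu^2)/m\in(0,1/m)$, and choose unit vectors with $\langle a_i,a_j\rangle=-\gamma$ for $i\ne j$. Their barycenter $w_0$ satisfies $\langle a_i,w_0\rangle=\nu^2=\|w_0\|^2$. Hence (A1) holds and $\nu(S)=\nu(0)=\nu$.

Suppose that all residuals $r_i=\langle a_i,w\rangle$ are nonnegative, and let $1\le|I|\le m$. Set

$$\Lambda=\frac{\sum_{i\in I}r_i}{1+\gamma-\gamma|I|}\ge\sum_{i\in I}r_i,\qquad\lambda_i=\frac{r_i+\gamma\Lambda}{1+\gamma}\ge0\quad(i\in I).$$

Then $\sum_{i\in I}\lambda_i=\Lambda$. The point $w-\sum_{i\in I}\lambda_ia_i$ has residual $0$ for $i\in I$, so it is the required projection. Its residual for $i\notin I$ is $r_i+\gamma\Lambda$. The residuals thus remain nonnegative, and their sum is at least $\gamma$ times its previous value. □

## 3. The First Algorithm

We begin with the projection step of (1.2).

**Algorithm 1.** *Initialization:* Choose $w_{-1},w_0\in H$ and set $n=0$.

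*Stopping Criterion:* If $s(w_n)\le0$, stop.

*Iterative Step:* Compute $w_{n+1}=P_{S_n\cap S_{n-1}}w_n$, increase $n$ by one, and return to the stopping criterion.

**Theorem 3.1.** *The limit of every slow run of Algorithm 1 satisfies $\nu(\bar w)<1/\sqrt3$. In particular, if $\nu(S)\ge1/\sqrt3$, then every run terminates or converges superlinearly, and every run terminates when $s$ is polyhedral. The constant $1/\sqrt3$ cannot be lowered, even for three linear inequalities in $\mathbb R^3$.*

*Proof.* Sharpness is Lemma 2.3 with $w_{-1}=w_0$. Put $\nu=1/\sqrt3$, and suppose that a slow run has $\nu(\bar w)\ge\nu$. Choose a unit vector $e$ with $\langle y,e\rangle\ge\nu\|y\|$ for all $y\in\mathcal N(\bar w)$. Apply Lemma 2.2 with $T$ large.

**Step 1.** We show that

$$\langle y,e\rangle\le\sqrt2\,\nu\|y\|\quad\text{for } y\in\operatorname{cone}\{z_n,z_{n+1}\},\ 0\le n<T. \tag{3.1}$$

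Let $\|y\|=1$, $\theta=\langle y,e\rangle>0$ and $a=\xi_{n-1}/\|\xi_{n-1}\|$. Since $n-1\in I_{n-1}\cap I_n$, property (b) gives $\langle a,y\rangle\le0$. Therefore

$$\nu^2+\theta^2\le\langle\nu a+\theta y,e\rangle\le\sqrt{\nu^2+\theta^2}.$$

Hence $\theta^2\le1-\nu^2=2\nu^2$.

**Step 2.** We show that $\|z_{n+1}\|>\|d_n\|$ for $0\le n\le T-2$. Otherwise the vector

$$y=\frac{d_n}{\|d_n\|}+\frac{z_{n+1}}{\|z_{n+1}\|}=\frac{z_n}{\|d_n\|}+\Big(\frac1{\|z_{n+1}\|}-\frac1{\|d_n\|}\Big)z_{n+1}$$

lies in $\operatorname{cone}\{z_n,z_{n+1}\}$ and has norm $\sqrt2$. Since $d_{n+1}$ and $z_{n+2}$ are nonzero orthogonal elements of $\mathcal N(\bar w)$,

$$\langle z_{n+1},e\rangle\ge\nu(\|d_{n+1}\|+\|z_{n+2}\|)>\nu\|z_{n+1}\|.$$

Thus $\langle y,e\rangle>2\nu$, contrary to (3.1).

**Step 3.** By (a) and Step 2,

$$\|d_n\|^2=\|z_n\|^2-\|z_{n+1}\|^2\ge2\|d_n\|(\|z_n\|-\|z_{n+1}\|).$$

Consequently,

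$$\langle z_0,e\rangle\ge\nu\sum_{n=0}^{T-2}\|d_n\|\ge2\nu(\|z_0\|-\|z_{T-1}\|).$$

By (c), the right side exceeds $\sqrt2\,\nu\|z_0\|$ for large $T$. This contradicts (3.1). □

## 4. The Second Algorithm

We now lengthen the window.

**Algorithm 2.** *Initialization:* Choose $m\ge2$ and $w_{1-m},\dots,w_0\in H$, and set $n=0$.

*Stopping Criterion:* If $s(w_n)\le0$, stop.

*Iterative Step:* Compute $w_{n+1}=P_{S_n^m}w_n$, increase $n$ by one, and return to the stopping criterion.

Let $\nu_m$ be the supremum of $\nu(\bar w)$ over the limits of all infinite runs of Algorithm 2, for all normalized $s$ satisfying (A1) in all dimensions. Theorem 3.1 and Lemma 2.3 give $\nu_2=1/\sqrt3$.

Each step is a combination of recent normals, which constrain later iterates, and old normals, which constrained earlier iterates. The next lemma exploits this splitting.

**Lemma 4.1.** *For every $\varepsilon>0$ there is an integer $J_0$ with the following property. Let $J\ge J_0$, let $e$ be a unit vector, and let $u_n=x_n+y_n$, $0\le n<J^2$, satisfy*

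$$\|x_n\|+\|y_n\|\le1,\qquad\langle u_n,e\rangle\ge\nu>0.$$

*Suppose that $\langle x_n,u_{n+l}\rangle\le1/J$ and $\langle y_n,u_{n-l}\rangle\le1/J$ for $1\le l\le J$, whenever the indices are in range. Then $\nu\ln J\le\pi/2+\varepsilon$.*

*Proof.* Fix $\delta>0$. For $|\zeta|<1$ and $0<\sigma<1$, put

$$h_0(\zeta)=\log\frac1{1-\zeta},\qquad h(\zeta)=\log\Big(\sigma+\frac{1-\sigma}{1-\zeta}\Big)=\sum_{l\ge1}\frac{1-\sigma^l}{l}\zeta^l.$$

Both imaginary parts have modulus at most $\pi/2$. We can choose $\sigma$ so that

$$(\operatorname{Im}h)^2\le\delta(1+\operatorname{Re}h_0)$$

throughout the disc. Indeed, the right side is always at least $\delta(1-\ln2)$, and it exceeds $\pi^2/4$ in a neighborhood of $1$. Outside that neighborhood, $h\to0$ uniformly as $\sigma\to1$.

The function $\Phi=h^2+\delta h_0=\sum_{l\ge1}\Phi_l\zeta^l$ has nonnegative coefficients, and

$$\operatorname{Re}\Phi\ge(\operatorname{Re}h)^2-\delta,\qquad|\operatorname{Im}\Phi|\le\pi|\operatorname{Re}h|+2\delta. \tag{4.1}$$

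Read indices modulo $T=J^2$, and set

$$E_l=\frac1T\sum_n\big(\langle x_n,u_{n+l}\rangle+\langle y_n,u_{n-l}\rangle\big).$$

Then $|E_l|\le1$ for all $l$. For $1\le l\le J$, at most $2J$ terms wrap around, so $E_l\le4/J$. With $\rho=1-(\ln J)/J$, we obtain

$$E:=\sum_{l\ge1}\Phi_l\rho^lE_l\le\frac4J\Phi(\rho)+\rho^{J/2}\Phi(\sqrt\rho)=O(J^{-1/2}\ln^2J). \tag{4.2}$$

Let $g_n=x_n-y_n$. For $\omega^T=1$, define $\hat u_\omega=T^{-1}\sum_nu_n\omega^{-n}$ in the complexification of $H$, and define $\hat g_\omega$ likewise. Parseval's identity gives $\sum_\omega\|\hat u_\omega\|^2\le1$, $\sum_\omega\|\hat g_\omega\|^2\le1$, and

$$E\ge\sum_\omega\Big(\operatorname{Re}\Phi(\rho\omega)\,\|\hat u_\omega\|^2-|\operatorname{Im}\Phi(\rho\omega)|\,\|\hat u_\omega\|\|\hat g_\omega\|\Big).$$

At $\omega=1$ the imaginary part vanishes, and $\|\hat u_1\|\ge\nu$. For the other terms we use (4.1) and $X^2-\pi XY\ge-\pi^2Y^2/4$. This yields

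$$E\ge\nu^2h(\rho)^2-\frac{\pi^2}4-3\delta.$$

Since $h(\rho)=(1+o(1))\ln J$, the result follows from (4.2) by taking $\delta$ small and then $J$ large. □

**Theorem 4.1.** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$, depending only on $\varepsilon$, such that the limit of every slow run of Algorithm 2 satisfies*

$$m\le C_\varepsilon\,\kappa(\bar w)^2\exp\Big(\frac{\pi/2+\varepsilon}{\nu(\bar w)}\Big).$$

*Proof.* Write $\nu=\nu(\bar w)$ and $\kappa=\kappa(\bar w)$, and let $e$ attain the maximum defining $\nu$. Take $J_0$ from Lemma 4.1 for $\varepsilon/2$. Let $J\ge J_0$ be the least integer with $\nu\ln J>(\pi+\varepsilon)/2$, and put $L=\lceil2\kappa^2\ln(J+1)\rceil$. It suffices to prove $m<2JL$.

Suppose that $m\ge2JL$. Apply Lemma 2.2 with $T=J^2L$, and put $a_j=\xi_j/\|\xi_j\|$. For $0\le n<J^2$, property (a) gives

$$z_{nL}-z_{(n+1)L}=\Lambda_nu_n,$$

where $\Lambda_n>0$ and $u_n$ is a convex combination of the $a_j$ with $nL-m<j<(n+1)L$. In particular, $\langle u_n,e\rangle\ge\nu$.

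By (c), $\|z_{nL}\|\ge(J+1)\|z_{(n+1)L}\|$, so $\Lambda_n\ge J\|z_{(n+1)L}\|$. Property (b) now gives

$$\langle a_j,u_n\rangle\le1/J\qquad(nL-m\le j<nL). \tag{4.3}$$

Let $x_n$ be the part of the convex combination with $j\ge(n-J)L$, and let $y_n$ be the rest. Then $\|x_n\|+\|y_n\|\le1$. For $1\le l\le J$, the indices in $x_n$ lie in $[(n+l)L-m,(n+l)L)$, and those in $y_n$ lie in $[(n-l)L-m,(n-l)L)$. By (4.3), Lemma 4.1 applies. Its conclusion contradicts the choice of $J$. □

We next show that $\pi/2$ is optimal. Below, $\zeta=e^{i\theta}$, and an integral with no indicated measure is taken against $d\theta/2\pi$ on $[-\pi,\pi]$. We use two classical facts.

**(F1)** (Bernstein–Szegő approximation [15, Section 1.7].) If the real symmetric Toeplitz matrix $(t_{i-j})_{0\le i,j\le m}$ is positive definite, then there is a smooth, even, strictly positive function $g$ on the circle with $\int\zeta^kg=t_k$ for $|k|\le m$.

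**(F2)** (Selberg's majorant [16, Chapter 1].) For each integer $D\ge1$, the indicator of an arc of normalized length $\alpha$ is majorized by a trigonometric polynomial of degree at most $D$ with mean $\alpha+1/(D+1)$.

The next lemma is a case of the Christoffel–Darboux formula [15].

**Lemma 4.2.** *Let $F$ be a real polynomial of degree at most $m$ with no zeros in the closed unit disc. Put $K=F(1)\big((m+1)F(1)-2F'(1)\big)$. Then $|X(1)|^2\le K\int|X|^2|F|^{-2}$ for every polynomial $X$ of degree at most $m$.*

*Proof.* The polynomial

$$k(\zeta)=F(1)\frac{F(\zeta)-\zeta^{m+1}F(1/\zeta)}{1-\zeta}$$

has degree at most $m$, and $k(1)=K$. We claim that $\int X\bar k|F|^{-2}=X(1)$. For $X=F$, the integral is $k(0)/F(0)=F(1)$. For $X=(1-\zeta)Y$ with $\deg Y<m$, the integrand is $-F(1)(\zeta Y/F-\zeta^{-m}Y/\bar F)$, which has mean zero. These polynomials span the space, so the claim holds. Now apply the Cauchy–Schwarz inequality. □

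The coefficients of the following polynomial will serve as the multipliers in (2.2).

**Lemma 4.3.** *Fix an integer $M\ge2$. For all large $m$ there is a polynomial $p(\zeta)=\sum_{j=0}^{m-1}p_j\zeta^j$ with $p_0=1$, $p_j\ge0$, and no zeros in the closed unit disc, such that, as $m\to\infty$:*

*(i) $p(1)\to2$ and $(m+1)p(1)-2p'(1)=2M\ln m+O(1)$;*

*(ii) every Taylor coefficient of $1/p$, except the constant one, has modulus at most $1/3$;*

*(iii) $\int|p|^{-2}\le(1+o(1))\dfrac{\ln m}{M\pi^2}$.*

*Proof.* Put $D=\lfloor m/2\rfloor$ and

$$b(\zeta)=\sum_{j=M}^{D-1}\frac{M\zeta^j}{j(j+1)},\qquad W(\zeta)=\zeta^mb(1/\zeta),\qquad p=1+W.$$

The exponents of $W$ lie in $(m/2,m)$. Since $W(1)=b(1)=1-M/D<1$, the polynomial $p$ has no zeros in the closed disc.

(i) The expression equals $p(1)+m(1-b(1))+2b'(1)$, and $b'(1)=M\ln m+O(1)$.

(ii) Let $W_j$ and $U_j$ be the Taylor coefficients of $W$ and $1/(1-W)$, with $U_j=0$ for $j<0$. For $k\ge1$, the $k$th coefficient of $1/p$ has modulus at most $U_k=\sum_jW_jU_{k-j}$. Here $U_i$ is the probability that a killed random walk from $0$, with step probabilities $W_j$, visits $i$. All steps exceed $m/2$, so $\sum_{m/2<j<m}U_{k-j}\le1$. Hence $U_k\le\max_jW_j=1/(M+1)\le1/3$.

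(iii) Write $|p|^{-2}=\chi/(1-|b|^2)$, where

$$\chi=\frac{1-|W|^2}{|1+W|^2}=\operatorname{Re}\frac{1-W}{1+W}\ge0.$$

The function $\chi$ has mean $1$, and its Fourier coefficients vanish for $0<|k|\le D$. Let $\varphi\ge0$ be bounded, even, and nonincreasing in $|\theta|$. Applying (F2) to its level sets gives

$$\int\varphi\chi\le\int\varphi+\frac{\varphi(0)}{D+1}. \tag{4.4}$$

Let $b_\infty$ be the series defining $b$, continued to infinity. On the circle, $|b-b_\infty|\le M/D$, and $|b_\infty|<1$ except at $\zeta=1$. Moreover,

$$b_\infty(\zeta)=1+M\frac{1-\zeta}{\zeta}\log(1-\zeta)+M\sum_{j=1}^{M-1}\frac{1-\zeta^j}{j(j+1)}.$$

As $\theta\downarrow0$, we have $\log(1-\zeta)=\ln\theta-i\pi/2+O(\theta)$. Hence

$$1-|b_\infty|^2=M\pi|\theta|+O(\theta^2\ln^2|\theta|).$$

We also have $1-|b|^2\ge\max\{1/D,\ 1-|b_\infty|^2-2M/D\}$. Given $\varepsilon>0$, there are therefore constants $R,R'$, depending only on $M$ and $\varepsilon$, such that for large $m$,

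$$\frac1{1-|b|^2}\le\varphi(\theta):=R'+D\,\mathbf 1_{\{|\theta|\le R/D\}}+\frac{1+\varepsilon}{M\pi\max\{|\theta|,R/D\}}.$$

Here $\varphi(0)=O(D)$ and $\int\varphi=(1+\varepsilon)(\ln m)/(M\pi^2)+O(1)$. Now (4.4) proves (iii). □

**Theorem 4.2.** *As $m\to\infty$,*

$$\nu_m=\frac{\pi/2+o(1)}{\ln m}.$$

*The lower bound is realized by polyhedral cones $S$ with $\nu(S)\ge(\pi/2-o(1))/\ln m$, and by runs in which the most violated inequality is always unique.*

*Proof.* The upper bound follows from Theorem 4.1, because $\kappa(\bar w)=1/\nu(\bar w)$ for normalized $s$. For the lower bound, fix $M\ge2$ and take $p$ from Lemma 4.3. We construct the normals through their Gram matrix in four steps.

**Step 1. A measure with an atom.** Put

$$t=\ln m,\qquad F(\zeta)=p(\zeta)(1+t-t\zeta),\qquad f_0=|p|^{-2},\qquad f_1=|F|^{-2}\le f_0.$$

By Lemma 4.3(i), the constant in Lemma 4.2 is

$$K=p(1)\big((m+1)p(1)-2p'(1)+2tp(1)\big)=(4M+8+o(1))\ln m.$$

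Set $\lambda=1/(K+1)$. The form $\int|X|^2f_1-\lambda|X(1)|^2$ is positive definite on polynomials of degree at most $m$. By (F1), there is a smooth, even $g>0$ such that

$$\mu_1=g\,\frac{d\theta}{2\pi}+\lambda\delta_1$$

has the same moments as $f_1$ for $|k|\le m$. Here $\delta_1$ is the unit mass at $\zeta=1$. Define

$$\mu=(f_0-f_1)\frac{d\theta}{2\pi}+\mu_1,\qquad r_k=\int\zeta^k\,d\mu.$$

Then $r_k=\int\zeta^kf_0$ for $|k|\le m$. For all $k$, the numbers $r_k-\lambda$ are the Fourier coefficients of the smooth, even, positive function $f=f_0-f_1+g$. By Lemma 4.3(iii),

$$\frac\lambda{r_0}\ge(1-o(1))\,\frac M{M+2}\cdot\frac{\pi^2}{4\ln^2m}. \tag{4.5}$$

**Step 2. A strict maximum.** Let

$$\psi_k=\sum_jp_jr_{k+j}=\int\zeta^kpf_0-\int\zeta^kpf_1+\int\zeta^kp\,d\mu_1.$$

The first integral is the $k$th Taylor coefficient of $1/p$ for $k\ge0$, and is zero for $k<0$. The last two cancel when $k=0$, so $\psi_0=1$.

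Both $f_1$ and $\mu_1$ have mass at most $r_0$, and

$$\int|p|^2\,d\mu_1=\int|p|^2f_1=\int|1+t-t\zeta|^{-2}=\frac1{1+2t}.$$

The Cauchy–Schwarz inequality and Lemma 4.3 therefore give, for large $m$,

$$\sup_{k\ne0}|\psi_k|\le\frac13+2\sqrt{\frac{r_0}{1+2t}}\le\frac13+\frac1\pi+o(1)<1=\psi_0. \tag{4.6}$$

Fix such an $m$.

**Step 3. Finitely many vectors.** For a large odd integer $N$ and $0\le\tau<1$, define an even $N$-periodic sequence by

$$r_k^\tau=\int\frac{\zeta^k}{|p(\zeta)|^2|1-\tau\zeta|^2}\quad(|k|\le m),\qquad r_k^\tau=r_k\quad(m<|k|<N/2).$$

The eigenvalues of the circulant matrix $(r^0_{i-j}-\lambda)$ are values of a partial Fourier sum of $f$. They are positive for large $N$.

Since $r_k\to\lambda$ as $|k|\to\infty$, we also have $\sum_jp_jr^0_{k+j}-\psi_k\to0$ as $N\to\infty$, uniformly for $|k|<N/2$. By (4.6), for large $N$ the periodic sequence $\sum_jp_jr^0_{k+j}$ attains its maximum $1$ only at $k\equiv0\pmod N$. Fix such an $N$.

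For small $\tau>0$, the matrix $(r^\tau_{i-j}-\lambda)$ remains positive definite. Hence $\mathbb R^{N+1}$ contains a unit vector $e$ and linearly independent vectors $x_n$, indexed modulo $N$, with

$$\langle x_i,x_j\rangle=r^\tau_{i-j},\qquad\langle x_n,e\rangle=\sqrt\lambda.$$

**Step 4. The run.** Put

$$a_n=x_n-\tau x_{n+1},\qquad y_n=\sum_{j=0}^{m-1}p_jx_{n-j},\qquad w_n=\tau^ny_n.$$

All $a_n$ have the same norm, so $s(w)=\max_n\langle a_n,w\rangle/\|a_0\|$ is normalized. Also $s(-e)<0$.

As $\tau\to0$, we have $\langle a_{n+k},y_n\rangle\to\sum_jp_jr^0_{k+j}$. For small $\tau$, therefore, $s(w_n)>0$, and the maximum defining $s(w_n)$ is attained only by $a_n$. Thus $S_n=\{\langle a_n,\cdot\rangle\le0\}$.

For $1\le k\le m$,

$$\langle a_{n-k},y_n\rangle=\sum_jp_j(r^\tau_{j-k}-\tau r^\tau_{j-k+1})=\int\frac{\zeta^{-k}}{\ \overline{p(\zeta)(1-\tau\zeta)}\ }=0. \tag{4.7}$$

So $w_{n+1}$ lies on the boundary of each of $S_{n-m+1},\dots,S_n$. Moreover,

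$$w_n-w_{n+1}=\tau^n\sum_{j=0}^{m-1}p_ja_{n-j}.$$

By (2.2), $w_{n+1}=P_{S_n^m}w_n$. Hence $\{w_n\}_{n\ge1-m}$ is an infinite run with limit $0$.

Finally, $\nu(S)=\nu(0)\ge(1-\tau)\sqrt\lambda/\|a_0\|$, and the right side tends to $\sqrt{\lambda/r_0}$ as $\tau\to0$. By (4.5),

$$\liminf_{m\to\infty}\nu_m\ln m\ge\frac\pi2\sqrt{\frac M{M+2}}.$$

Letting $M\to\infty$ completes the proof. □

This construction uses $m$ different initial points. That freedom is not needed when the margin is measured at the limit, as it is in the definition of $\nu_m$.

**Proposition 4.1.** *The asymptotic formula for $\nu_m$ remains true if only runs with $w_{1-m}=\dots=w_0$ are admitted.*

*Proof.* We extend the preceding run backward, adding dimensions and inequalities that hold strictly at $0$. This preserves (A1) and $\nu(0)$, although it may reduce the margin elsewhere. Rescale the normals to length one.

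At stage $k$ we have a finite system with linearly independent unit normals, points $w_n$ for $n>k$, and half-spaces $S_n=\{\langle a_n,\cdot\rangle\le\beta_n\}$ of the system for $n>k-m$. They satisfy the following conditions.

1. For $n>k$, $S_n$ is the unique most violated inequality at $w_n$, and $w_{n+1}=P_{S_n^m}w_n$.
2. The half-spaces $S_{k-m+1},\dots,S_k$ are distinct, and $w_{k+1}$ lies on all their boundaries.
3. Some $d_k\in\operatorname{cone}\{a_{k-m+1},\dots,a_k\}$ is orthogonal to $\mathcal F_k=\{a_{k-m+1},\dots,a_{k-1}\}$ and satisfies $\langle a_k,d_k\rangle>\langle a,d_k\rangle$ for every other normal $a$.

For small $\tau$, stage $0$ holds with $d_0=y_0-\tau y_1$, by (4.7) and Step 3. At any stage, setting $w_k=w_{k+1}+td_k$ with $t$ large extends condition 1 to $n=k$.

To pass to stage $k-1$, choose $g\in\operatorname{cone}\mathcal F_k$ with a positive coefficient on $a_{k-1}$. Let $d$ be the vector in the span of the normals with $\langle d,a_{k-1}\rangle=2\epsilon$, $\langle d,a_k\rangle=\epsilon$, and $\langle d,a\rangle=0$ for all other normals. For small $\epsilon>0$ we have $\|d\|^2<\langle d,g\rangle$. Add to $d$ a component in a new orthogonal direction so that $\|d\|^2=\langle d,g\rangle$, and set

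$$d_{k-1}=d,\qquad a_{k-m}=\frac{d-g}{\|d-g\|},\qquad\beta_{k-m}=\langle a_{k-m},w_k\rangle.$$

Then $a_{k-m}\perp d$, and $\langle a_{k-m},d_k\rangle>0$ because $\langle d,d_k\rangle>0=\langle g,d_k\rangle$. For large $t$ we thus have $\beta_{k-m}>\sup_{n>k}\|w_n\|$. The new inequality holds strictly at $0$ and at every $w_n$ with $n>k$. All conditions of stage $k-1$ follow.

For $k-m<j\le k-2$, the number $\langle a_{k-m},a_j\rangle$ is a positive multiple of $-\langle g,a_j\rangle$. In the first $m-1$ extensions, choose $g$ with positive inner product with every member of $\mathcal F_k$. A small perturbation of the least-norm point of their convex hull will do. Afterward, distinct members of $\mathcal F_k$ have nonpositive inner products.

A positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse. In the next $m-1$ extensions we may therefore take $g$ to be the vector in $\operatorname{span}\mathcal F_k$ that has inner product $1$ with $a_{k-1}$ and $0$ with the other members. This preserves the sign condition, and after these extensions $\mathcal F_k$ is orthonormal.

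Finally, set $w_k=w_{k+1}+td_k$, and then $w_j=w_{j+1}+t_ja_j$ for $j=k-1,\dots,k-m+1$, with successively large coefficients. Then $S_j$ is the unique most violated inequality at $w_j$, and $w_{j+1}$ is the projection of $w_j$ onto $S_{k-m+1}\cap\dots\cap S_j$. The run whose initial points all equal $w_{k-m+1}$ therefore merges with the original infinite run. □

## 5. The Third Algorithm

The last algorithm also stores at most $m$ half-spaces, but discards them all together.

**Algorithm 3.** *Initialization:* Choose $m\ge1$ and $w_0\in H$, and set $n=0$.

*Stopping Criterion:* If $s(w_n)\le0$, stop.

*Iterative Step:* With $k=m\lfloor n/m\rfloor$, compute $w_{n+1}=P_{S_k\cap\dots\cap S_n}w_n$. Increase $n$ by one and return to the stopping criterion.

**Theorem 5.1.** *The limit of every slow run of Algorithm 3 satisfies $\kappa(\bar w)^2>m+1$. In particular, if $s$ is normalized and $\nu(S)\ge1/\sqrt{m+1}$, then every run terminates. This constant cannot be lowered by any method that projects the current point onto at most $m$ of the given inequalities at each step.*

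*Proof.* The last assertion is Lemma 2.3. For the first, scale $s$ so that the largest norm in $\partial s(\bar w)$ is $1$, and write $\kappa=\kappa(\bar w)$. By (2.1), there is a unit vector $e$ with $\langle\xi,e\rangle\ge1/\kappa$ on $\partial s(\bar w)$. Apply Lemma 2.2 with $T=m+1$. Every $b\in\mathcal N(\bar w)$ is a nonnegative multiple of a subgradient, so

$$\langle b,z_n\rangle\le\kappa v_n\langle b,e\rangle. \tag{5.1}$$

**Step 1.** Put $y_n=z_n$ for $0\le n\le m$, $y_{m+1}=0$, and $g_n=y_n-y_{n+1}\in\mathcal N(\bar w)$. No half-space is discarded during the steps $0,\dots,m-1$. Thus (a) and (b) give

$$\langle g_j,y_n\rangle\le0\qquad(0\le j<n\le m+1), \tag{5.2}$$

with equality for $n=j+1$. By (c), $\|g_n\|\ge v_n$. This inequality is strict for $n=m$, because $\|z_m\|>\|d_m\|$. Define

$$c_n=\max_{0\le j\le n}\frac1{v_j},\qquad y=\sum_{n=0}^mc_ng_n,\qquad\Sigma=\sum_{n=0}^mc_n^2\|g_n\|^2>m+1.$$

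**Step 2.** Since $\{c_n\}$ is nondecreasing, summation by parts shows that $\sum_{n>j}c_ng_n\in\operatorname{cone}\{y_n:n>j\}$. By (5.2), its inner product with $g_j$ is nonpositive. Hence $\|y\|^2\le\Sigma$.

**Step 3.** Split $\{0,\dots,m\}$ into maximal intervals $\{j,\dots,k-1\}$ on which $c_n$ is constant. On such an interval, $c_n=1/v_j$. For $b=y_j-y_k\in\mathcal N(\bar w)$, (5.2) gives

$$\langle b,y_j\rangle=\|y_j\|^2-\|y_k\|^2-\langle b,y_k\rangle\ge\sum_{n=j}^{k-1}\|g_n\|^2.$$

By (5.1), $\kappa c_j\langle b,e\rangle\ge\sum_{n=j}^{k-1}c_n^2\|g_n\|^2$. Adding over the intervals, we obtain

$$\Sigma\le\kappa\langle y,e\rangle\le\kappa\sqrt\Sigma.$$

Therefore $\kappa^2\ge\Sigma>m+1$. □

## 6. Applications

**The split equality problem.** Let $C=\{c\le0\}$ and $Q=\{q\le0\}$, where $c$ and $q$ are real-valued convex functions. Put $s(x,y)=\max\{c(x),q(y)\}$ and $V=\ker G$. The solution set of (1.1) is $\Gamma=S\cap V$. With initial points in $V$, consider

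$$w_{n+1}=P_{V\cap S_n\cap S_{n-1}}w_n. \tag{6.1}$$

Since $P_V\eta_n$ is a subgradient of $s|_V$, this is Algorithm 1 in the Hilbert space $V$. Each step needs one application of $P_V$ and the explicit projection onto two half-spaces recalled in [6, Lemma 6.1]. Theorem 3.1 gives the following result.

**Corollary 6.1.** *Suppose that $A\hat x=B\hat y$, $c(\hat x)<0$ and $q(\hat y)<0$ for some $(\hat x,\hat y)$, and that $\nu(\Gamma)\ge1/\sqrt3$, with the margin computed in $V$. If $c$ and $q$ are polyhedral, then (6.1) solves (1.1) in finitely many steps. If $H_1$ and $H_2$ are finite-dimensional, then (6.1) terminates or converges superlinearly to a solution.*

Theorems 4.1 and 5.1 apply to $s|_V$ in the same way. The solution obtained need not have minimum norm.

The conic examples of Lemma 2.3 and Theorem 4.2 also survive the anchor in (1.2). Their functions $s$ are positively homogeneous, so inserting factors $1-\alpha_n\in(0,1)$ before the projections only rescales the iterates.

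**The $\ell_1$-ball.** The signal recovery experiments in [6] use $s(x)=\|x\|_1-r$ on $\mathbb R^d$, with $r>0$. Here $s/\sqrt d$ is normalized, and a boundary point with $k$ nonzero entries has margin $\sqrt{k/d}$. For this constraint alone, a nonterminating run can converge only to a point with

- $k<d/2$, if one half-space is used;
- $k<d/3$, for Algorithm 1;
- $k<d/(m+1)$, for Algorithm 3.

## 7. Conclusion

For linear inequalities with a Slater point, the second half-space lowers the margin needed for finite termination from $1/\sqrt2$ to exactly $1/\sqrt3$. For longer memories and unit normals, the discarding rule is decisive: a sliding window has threshold asymptotic to $\pi/(2\ln m)$, while restarts attain the optimal value $1/\sqrt{m+1}$. The expression $\pi/(2\ln m)$ also occurs as the asymptotically optimal margin for embedding half-intervals into half-spaces [17], another problem with a triangular sign pattern. That result is not used in our proofs.

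Our results concern termination and asymptotic order, and they do not bound the number of iterations. The positive results are for the projection step and for (6.1). We do not claim them for (1.2) with nonzero gradient or anchor terms.

## References

[1] A. Moudafi, A relaxed alternating CQ-algorithm for convex feasibility problems, Nonlinear Anal. 79 (2013), 117–121.

[2] Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, Numer. Algorithms 8 (1994), 221–239.

[3] Q. Yang, The relaxed CQ algorithm solving the split feasibility problem, Inverse Probl. 20 (2004), 1261–1266.

[4] H. Yu, F. Wang, A new relaxed method for the split feasibility problem in Hilbert spaces, Optimization, DOI: 10.1080/02331934.2022.2158036.

[5] T. Ling, X. Tong, L. Shi, Modified relaxed CQ methods for the split feasibility problems in Hilbert spaces with applications, J. Appl. Math. Comput. 69 (2023), 3067–3094.

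[6] Y. Cao, Y. Peng, L. Shi, Y. Chen, Modified relaxed CQ-algorithms for a split equality problem in Hilbert spaces, J. Appl. Numer. Optim. 6 (2024), 135–151.

[7] S. Agmon, The relaxation method for linear inequalities, Canad. J. Math. 6 (1954), 382–392.

[8] T.S. Motzkin, I.J. Schoenberg, The relaxation method for linear inequalities, Canad. J. Math. 6 (1954), 393–404.

[9] J.-L. Goffin, The relaxation method for solving systems of linear inequalities, Math. Oper. Res. 5 (1980), 388–414.

[10] V.I. Kolobov, S. Reich, R. Zalas, Finitely convergent iterative methods with overrelaxations revisited, arXiv:2102.00471.

[11] H.H. Bauschke, T.T. Tung, Finite convergence of a generalized perceptron algorithm, arXiv:2604.22265.

[12] K.C. Kiwiel, Block-iterative surrogate projection methods for convex feasibility problems, Linear Algebra Appl. 215 (1995), 225–259.

[13] U.M. García-Palomares, A superlinearly convergent projection algorithm for solving the convex inequality problem, Oper. Res. Lett. 22 (1998), 97–103.

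[14] C.H.J. Pang, Set intersection problems: supporting hyperplanes and quadratic programming, Math. Program. 149 (2015), 329–359; arXiv:1212.6843.

[15] B. Simon, Orthogonal Polynomials on the Unit Circle, Part 1: Classical Theory, Amer. Math. Soc., Providence, 2005.

[16] H.L. Montgomery, Ten Lectures on the Interface between Analytic Number Theory and Harmonic Analysis, Amer. Math. Soc., Providence, 1994.

[17] J. Forster, N. Schmitt, H.U. Simon, T. Suttorp, Estimating the optimal margins of embeddings in Euclidean half spaces, Mach. Learn. 51 (2003), 263–281.
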